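# On Realizability and the One-Sided Star Number: Which Function Approximators Suffice for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for exploration in reinforcement learning (RL) usually combine realizability of $Q^\star$ with a condition on the dynamics. A few function approximators need no such condition, while linear functions provably need one. We characterize the approximators for which realizability suffices, under the requirement that the guarantee survive pre-processing of inputs, monotone post-processing of outputs, and the splitting of one decision into several. The relevant quantity is a one-sided star number $\mathfrak s$. A class of $N$ functions admits regret $\tilde O(\sqrt{H^3\,\mathfrak s\,K\ln N})$ over $K$ episodes of horizon $H$, under arbitrary dynamics and with no dependence on the numbers of states and actions. The dependence on $\mathfrak s$, $N$ and $K$ is optimal up to logarithms. Without reference to $N$, an approximator supports polynomial RL if and only if its one-sided star number and its sequential fat-shattering dimension are polynomial.

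## 1 Introduction

The most basic assumption in value-based RL is that the function approximator can represent $Q^\star$. In deterministic systems little else is needed: Wen and Van Roy (2013) bound the number of suboptimal episodes by the eluder dimension of the class, and leave stochastic systems open. The direct extension is false, since linear $Q^\star$ can require exponentially many samples (Weisz et al., 2021). General theories therefore also restrict the dynamics (Jiang et al., 2017; Jin et al., 2021; Xie et al., 2023). Yet some approximators, such as state aggregation, work under all dynamics (Dong et al., 2019).

Which approximators have this property?

Jiang (2019) observed that one RL problem has many formulations, depending on where the agent ends and the environment begins. That paper asks for assumptions and guarantees that do not change with this boundary, and replaces the state-wise Bellman equation by conditions on plain expectations. It analyzes batch algorithms. We impose a similar demand on the *complexity measure* that governs exploration.

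The eluder dimension fails this test (Section 3). A one-sided star number passes it, and it yields a regret bound in every environment (Section 4). The same quantity gives a lower bound for every class, which leads to the characterization (Section 5). Two consequences are that max-plus linear $Q^\star$ is learnable, and that the eluder dimension does suffice in stochastic systems once the class is closed under clipping. Section 6 discusses earlier work and the limits of the results.

## 2 Preliminaries

**Episodic Interaction.** There are disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$ and an action set $\mathcal A$, all finite but arbitrarily large. In each of $K$ episodes the environment presents $s_1\in\mathcal S_1$. At step $h$ the learner takes $a_h$ and observes $r_h\in[0,1]$ and $s_{h+1}$. The state $s_{H+1}$ is terminal, and every value function vanishes there. The environment may depend on the entire past. When we call it an MDP, rewards and transitions are Markov, but the sequence of initial states is still arbitrary.

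**Approximators and Interfaces.** An *approximator* is a finite class $\mathcal G$ of functions from a finite input set $\mathcal Z$ to $[0,1]$. A *read-out* is a map of the form
$$\phi(g)=\max_{j\le m}\ \sigma_j\big(g(z_j)\big),$$
where $z_j\in\mathcal Z$ and each $\sigma_j:[0,1]\to[0,1]$ is nondecreasing and 1-Lipschitz. It can be applied to any function $\mathcal Z\to[0,1]$.

An *interface*, known to the learner, consists of the state and action sets and one read-out $\phi_{s,a}$ for each pair $(s,a)$. The candidate value functions are
$$f_g(s,a):=\phi_{s,a}(g),\qquad V_g(s):=\max_a f_g(s,a).$$
The inputs $z_j$ describe pre-processing. The links $\sigma_j$ describe offsets, discounting and clipping. The maximum describes a decision that is completed at a later step. Ordinary value-function approximation is the case $\phi_{s,a}(g)=g(s,a)$.

The regret against $g$ is
$$\mathrm{Reg}_K(g):=\mathbb E\sum_{k=1}^K\Big(V_g(s_1^k)-\sum_{h=1}^H r_h^k\Big),$$
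which is the usual regret when $f_g=Q^\star$.

**Sequential Fat-Shattering Dimension.** Label the internal nodes of a complete binary tree by pairs $(z,y)\in\mathcal Z\times\mathbb R$. The tree is $\beta$-shattered if every root-to-leaf path has some $g\in\mathcal G$ with $g(z)\ge y+\beta/2$ at each right turn and $g(z)\le y-\beta/2$ at each left turn. We write $\ell(\beta)$ for the largest depth of such a tree (Rakhlin et al., 2015a).

## 3 Case Study: Boundary Dependence of the Eluder Dimension

### 3.1 Classical Assumptions and Guarantees

**Assumption 1** (Realizability). The environment is an MDP, and $Q^\star=f_g$ for some $g\in\mathcal G$.

An input is $\epsilon$-independent of a sequence if two functions in the class are within Euclidean distance $\epsilon$ on the sequence and differ by more than $\epsilon$ at that input. The eluder dimension $\dim_E(\cdot,\epsilon)$ is the greatest length of a sequence in which, for some $\epsilon'\ge\epsilon$, each input is $\epsilon'$-independent of its predecessors. Under Assumption 1 it controls regret in bandits (Russo and Van Roy, 2013), and its exact version does so in deterministic systems (Wen and Van Roy, 2013).

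### 3.2 Illustration of Boundary Dependence

Take $n=e^{\Omega(d)}$ unit vectors $z_i\in\mathbb R^d$ with pairwise inner products at most $1/2$, and let $g_j(z)=(1+\langle z_j,z\rangle)/2$. The agent selects a project $i$. It then either runs the project and earns $g_j(z_i)$, where $j$ is unknown, or abandons it and earns $3/4$.

If the selection stays inside the agent, there is one step and $Q^\star$ is affine in $z_j$. The eluder dimension at scale $1/8$ is $O(d)$. If the selection is passed to the environment first, there are two steps, and the value of selecting $i$ is
$$\max\{g_j(z_i),3/4\}=3/4+\mathbb I[i=j]/4.$$
The eluder dimension is now at least $n-1$, although the problem has not changed.

The larger number reflects a real difficulty. If the environment makes the second decision itself, optimally, then the first-step values stay the same and the learner must try $\Omega(n)$ projects. A guarantee that holds for every interface must therefore count the functions that can each rise above all the others somewhere.

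## 4 Boundary-Invariant Analysis

### 4.1 A Boundary-Invariant Dimension

**Definition 1** (One-sided star number). For $\alpha\ge0$, let $\mathfrak s(\alpha)$ be the largest $n$ for which there are $g_1,\dots,g_n\in\mathcal G$ and $z_1,\dots,z_n\in\mathcal Z$ with
$$g_i(z_i)>g_j(z_i)+\alpha\qquad\text{for all } i\ne j.$$

We call such a configuration a *star*. Note that $1\le\mathfrak s(\alpha)\le\mathfrak s(0)$. For binary classes this is essentially the star number of Hanneke and Yang (2015) centered at a constant function, which is studied by Hanneke (2024). Some examples follow.

- If $|\mathcal Z|=d$, then $\mathfrak s(0)\le d$, because the $z_i$ are distinct.
- If $\mathcal G$ is totally ordered pointwise, then $\mathfrak s(0)=1$.
- Nondecreasing functions on a line have $\mathfrak s(\alpha)\le1+1/\alpha$. After sorting the $z_i$, we have $g_{i+1}(z_{i+1})>g_i(z_i)+\alpha$.
- Indicators $\mathbb I[p(z)\ne0]$, with $p$ in a $d$-dimensional space over any field, have $\mathfrak s(0)\le d$ by linear independence.
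- The linear class of Section 3.2 has $\mathfrak s(1/8)=e^{\Omega(d)}$.

No interface can increase this number.

**Lemma 1** (Invariance). *If read-outs $\phi_1,\dots,\phi_n$ and functions $g_1,\dots,g_n\in\mathcal G$ satisfy $\phi_i(g_i)>\phi_i(g_j)+\alpha$ for all $i\neq j$, then $n\le\mathfrak s(\alpha)$.*

The next lemma says that a union bound over arbitrarily many inputs costs only a factor $4\mathfrak s(\alpha)$.

**Lemma 2** (Envelope). *Let $\nu$ be a finite measure on $\mathcal G$. Suppose read-outs $\phi_x$ and thresholds $y_x$ satisfy $\nu(\phi_x>y_x)\le\delta$ for every index $x$. Then*
$$\nu\big(\exists x:\ \phi_x>y_x+\alpha\big)\le4\,\mathfrak s(\alpha)\,\delta .$$

All proofs for this section are in Appendix A.

### 4.2 A Boundary-Invariant Assumption

We keep one side of the Bellman equation, and only in expectation.

**Assumption 2** (Soundness). There is $g^\star\in\mathcal G$ with the following property. For every learner, episode and step, and every bounded $\omega\ge0$ determined by the learner's history up to and including $a_h$,
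$$\mathbb E\big[\omega\cdot\big(r_h+V_{g^\star}(s_{h+1})-f_{g^\star}(s_h,a_h)\big)\big]\ge0 .$$

Assumption 1 implies Assumption 2. More generally, suppose the environment is an MDP in some finer state, possibly hidden, whose $Q^\star$ equals $f_{g^\star}$. Conditioning on that state shows that the expectation is zero. Thus the learner need not know the boundary at which realizability holds.

### 4.3 Algorithm

Fix $\alpha\in(0,1/5]$ and write $\mathfrak s=\mathfrak s(\alpha)$. Let $[t]$ denote $t$ clipped to $[0,1]$, and let $\langle w,p\rangle=\sum_g w(g)p(g)$. An episode uses a distribution $w$ on $\mathcal G$ and a level $0<\delta\le1/(8H\mathfrak s)$, which may depend on $s_1$.

**1. Plan.** Set $c_{H+1}\equiv1$. For $h=H,\dots,1$, define
$$u_h(z):=\max\Big\{y:\sum_{g:\,g(z)\ge y}w(g)\,c_{h+1}(g)\ge\delta\Big\},$$
$$e_h(g):=\max_z\big(g(z)-u_h(z)\big)_+,\qquad c_h(g):=c_{h+1}(g)\,\big[2-e_h(g)/\alpha\big].$$

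**2. Act.** For $s\in\mathcal S_h$ let $U(s,a):=\phi_{s,a}(u_h)$ and $U(s):=\max_aU(s,a)$. Act greedily with respect to $U$.

**3. Score.** With $Z_h$ chosen so that $\langle w,\omega_h\rangle=1$, set
$$\omega_h(g):=\frac{c_{h+1}(g)}{Z_h}\Big[1+\frac{f_g(s_h,a_h)-U(s_h)}{\alpha}\Big],\qquad \xi_h:=r_h+U(s_{h+1})-U(s_h)+3\alpha,$$
$$p(g):=V_g(s_1)+\sum_{h=1}^H\omega_h(g)\,\xi_h .$$

When $\xi_h$ is negative, the score blames the functions that are about as high as $U$ at $(s_h,a_h)$ and nowhere much higher than $U$ on the next layer. Using a quantile ensures that these functions have mass at least $\delta$, whichever state is visited. Functions that exceed the quantile somewhere are set aside before the preceding layer is planned. By Lemma 2 they have little mass, and these masses add over layers instead of multiplying.

**Lemma 3** (Reduction to full information). *The episode is well defined, $Z_h\ge\delta$, and:*

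1. *$\mathbb E\,p(g^\star)\ge\mathbb E\,V_{g^\star}(s_1)$ under Assumption 2;*
2. *$\langle w,p\rangle=\sum_hr_h+\langle w,V_\cdot(s_1)\rangle-U(s_1)+3H\alpha$;*
3. *$w\big(\{g:V_g(s_1)>U(s_1)+2\alpha\}\big)\le4H\mathfrak s\delta$;*
4. *$|p|\le4H/\delta$ and $\langle w,p^2\rangle\le20H^2/\delta$.*

The whole vector $p$ is known after the episode, so choosing $w$ is a problem of prediction with expert advice. We use exponential weights. With parameters $\kappa\in(0,1)$ and $\lambda=\kappa/(160H^3\mathfrak s)$, episode $k$ uses
$$w_k(g)\propto\exp\Big(\lambda\sum_{j<k}p_j(g)\Big),\qquad \delta_k=\frac{q_k}{8H\mathfrak s},\qquad q_k\in\arg\max_{q\in[\kappa,1]}\Big\{y_k(q)-\frac\kappa q\Big\},$$
where $y_k(q):=\max\{y:w_k(V_\cdot(s_1^k)\ge y)\ge q\}$.

### 4.4 Guarantees

**Theorem 4.** *Let $N=|\mathcal G|\ge2$ and $\alpha\in(0,1/5]$. With $\kappa$ as in Appendix A, for every interface and every environment satisfying Assumption 2,*
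$$\mathrm{Reg}_K(g^\star)\le26\sqrt{H^3\,\mathfrak s(\alpha)\,K\,\ln N\,(2+\ln K)}+5H\alpha K .$$

Taking $\alpha=1/(5K)$ gives the bound in the abstract. Under Assumption 1 with i.i.d. initial states, the uniform mixture of the policies played is $\epsilon$-optimal in expectation after $\tilde O\big(H^3\,\mathfrak s(\tfrac{\epsilon}{10H})\ln N/\epsilon^2\big)$ episodes.

Approximation error is not multiplied by any dimension.

**Corollary 5** (Misspecification). *Suppose the environment is an MDP in a state $x$ that determines $s$, and $|Q^\star(x,a)-f_g(s,a)|\le\Delta$ everywhere for some $g\in\mathcal G$. A learner that does not know $\Delta$ achieves regret against $V^\star$ of at most*
$$\tilde O\Big(\sqrt{H^3\,\mathfrak s(\alpha)K\ln N}\Big)+5H(\alpha+\Delta)K .$$
*In particular, consider the max-plus linear class with known features $b_0,\dots,b_d$,*
$$f_\theta(s,a)=\Big[\max\big\{b_0(s,a),\ \max_{1\le i\le d}\,(\theta_i+b_i(s,a))\big\}\Big],\qquad\theta\in[0,1]^d .$$
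*Its regret is $\tilde O(H^{3/2}d\sqrt K)+5H\Delta K$.*

**Comparison to the Eluder Dimension.** Let $\mathcal G^\vee:=\{\max(g,c):g\in\mathcal G,\ c\in[0,1]\}$.

**Proposition 6.** *For $\alpha\in(0,1]$, we have $\mathfrak s(\alpha)\le\frac2\alpha\big(\dim_E(\mathcal G^\vee,\alpha/2)+1\big)$.*

With Theorem 4, this gives a stochastic counterpart of the result of Wen and Van Roy (2013). Realizability yields sample complexity polynomial in $H$, $1/\epsilon$, $\ln N$ and the eluder dimension of the *clipped* class. The lower bound of Weisz et al. (2021) is consistent with this, because clipped linear functions have exponential eluder dimension (Dong et al., 2021; Li et al., 2022).

## 5 Boundary-Invariant Learnability

### 5.1 Lower Bounds

The first result holds for every approximator. Proofs are in Appendix B.

**Theorem 7.** *Fix $\mathcal G$ and $\alpha\in(0,1/4]$. In each case below there is an interface on which every learner has regret at least $\alpha K/4$ in some MDP satisfying Assumption 1.*

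1. *$\mathfrak s(\alpha)\ge2$ and $K\le\mathfrak s(\alpha)/(20\alpha^2)$. The initial state is fixed. One may take either $H=1$, or two actions and $H=\lceil\log_2\mathfrak s(\alpha)\rceil$.*
2. *$K\le\ell(\alpha)$. Here $H=1$ and there are two actions.*

The product $\mathfrak s\ln N$ in Theorem 4 is also unavoidable, up to a factor $\ln\mathfrak s$.

**Proposition 8.** *For all $n\ge2$ and $J\ge1$ there is a class with $N=n^J$ and $\mathfrak s(0)\le n$ with the following property. For every $K\ge nJ$, some interface with $H=1$ forces regret at least $\sqrt{nJK}/26$ under Assumption 1.*

### 5.2 The Characterization

**Definition 2.** $K_{\mathcal G}(H,\epsilon)$ is the least $K\ge1$ such that every interface of horizon at most $H$ admits a learner with regret at most $\epsilon K$ in all MDPs satisfying Assumption 1.

**Theorem 9.** *Let $\epsilon\in(0,1]$ and $L:=1280\,H^4\,\mathfrak s\big(\tfrac{\epsilon}{20H}\big)/\epsilon^2$. For all $\alpha\in(0,1/4]$,*
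$$K_{\mathcal G}(1,\alpha/5)\ge\max\Big\{\frac{\mathfrak s(\alpha)-1}{20\alpha^2},\ \ell(\alpha)\Big\},\qquad K_{\mathcal G}(H,\epsilon)\le\tilde O\Big(\frac{L^2}{\epsilon^2}\Big(1+\ell\big(\tfrac{\epsilon}{16L}\big)\Big)\Big).$$
*The upper bound also holds under Assumption 2. Its logarithmic factors involve $\mathfrak s$ and $\ell$ at polynomially smaller scales, but not $|\mathcal G|$ or $|\mathcal Z|$.*

*Consequently, the following are equivalent for any sequence of approximators $(\mathcal G_d)_{d\ge1}$.*

- *(a) $\mathfrak s(\alpha)$ and $\ell(\alpha)$ are at most $\mathrm{poly}(d,1/\alpha)$.*
- *(b) One-step problems are learnable: $K_{\mathcal G_d}(1,\epsilon)\le\mathrm{poly}(d,1/\epsilon)$.*
- *(c) Realizability suffices for RL: $K_{\mathcal G_d}(H,\epsilon)\le\mathrm{poly}(d,H,1/\epsilon)$.*
- *(d) The same holds in arbitrary environments under Assumption 2.*

The difficulty in removing $\ln N$ is that the score depends on $e_h(g)$, a maximum over all inputs. Appendix C uses Lemma 2 a second time to approximate every such maximum by a short one.

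## 6 Further Discussions

### 6.1 Other Conditions for Exploration

The earlier guarantees we know that leave stochastic dynamics unrestricted concern particular classes. These include state aggregation (Dong et al., 2019), Lipschitz functions (Song and Sun, 2019; Sinclair et al., 2019), and jointly linear $Q^\star$ and $V^\star$ (Du et al., 2021). The first two have small $\mathfrak s$, although their specialized rates are sharper than ours. The third is not covered by our condition.

The usual structural parameters do not imply Theorem 4. Let $\mathcal G=\{0,1\}^{\{1,\dots,m\}\times\{0,1\}}$, so that $\mathfrak s(0)\le2m$. Consider a binary tree of depth $m$, followed by one step with reward 1. Set $f_\theta(s,a)=\theta_{h,a}$ at step $h\le m$, and $f_\theta(x,\cdot)=\max_h\theta_{h,1-x_h}$ at leaf $x$. Then $\theta\equiv1$ realizes $Q^\star$.

For each leaf $x$, the parameter $\theta_{h,a}=\mathbb I[a=x_h]$ steers to $x$, and its Bellman error at leaf $x'$ is $-\mathbb I[x=x']$. Hence Bellman rank (Jiang et al., 2017) and Bellman eluder dimension (Jin et al., 2021) are $2^{\Omega(m)}$. So is coverability (Xie et al., 2023), since every leaf can be reached with certainty.

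The decision-estimation coefficient (Foster et al., 2021) is more general than our condition. It is the value of a game over a class of environments, whereas $\mathfrak s$ and $\ell$ depend on the approximator alone. The nearest analogue is the spanning capacity of Jia et al. (2023), which characterizes learning of *policy* classes with a generative model.

### 6.2 Origins of the Techniques

The leave-one-out argument in Lemma 2 is of the kind used for LP-type problems (Clarkson, 1995; Gärtner and Welzl, 2001). The bonus $V_g(s_1)$ comes from Feel-Good Thompson sampling (Zhang, 2022). Testing candidates by averaged Bellman residuals goes back to Jiang et al. (2017). One-sided Bellman conditions also arise in tabular games with an unobserved opponent (Tian et al., 2021), where Liu et al. (2026) obtained $\sqrt K$ regret. Splitting a decision into binary choices is studied by Majeed and Hutter (2021).

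### 6.3 Scope of the Results

Our upper bounds apply to each interface, but the converse quantifies over interfaces. A fixed interface can be easy even when $\mathfrak s$ is large, as linear bandits show. The converse needs little post-processing, however: clipping at one common level already gives a polynomially related bound (Appendix B).

The necessity of $\ell$ uses arbitrary initial states. For i.i.d. initial states, Theorems 4 and 7 characterize polynomial learnability among classes with polynomial $\ln N$.

Finally, our algorithms enumerate $\mathcal G$, and we have not optimized the powers of $H$.

## A Proofs of Section 4

**Proof of Lemma 1.** For each $i$, let $(\sigma,z)$ be a term that attains the maximum in $\phi_i(g_i)$. For $j\ne i$,
$$\sigma(g_i(z))=\phi_i(g_i)>\phi_i(g_j)+\alpha\ge\sigma(g_j(z))+\alpha .$$
Since $\sigma$ is nondecreasing and 1-Lipschitz, $g_i(z)>g_j(z)+\alpha$. Taking $z_i=z$ gives a star. ∎

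**Proof of Lemma 2.** Write $\mathfrak s=\mathfrak s(\alpha)$. Let $B$ be the event in the conclusion, and suppose $b:=\nu(B)>0$. For each $g\in B$ fix an index $x(g)$ with $\phi_{x(g)}(g)>y_{x(g)}+\alpha$.

Draw $g_1,\dots,g_{2\mathfrak s}$ independently from $\nu$ conditioned on $B$. Call $i$ *isolated* if $\phi_{x(g_i)}(g_j)\le y_{x(g_i)}$ for all $j\ne i$. By Lemma 1, at most $\mathfrak s$ indices are isolated.

Given $g_i$, each other draw violates this condition with probability at most $\delta/b$. So each index is isolated with probability at least $1-2\mathfrak s\delta/b$. Taking expectations gives $\mathfrak s\ge2\mathfrak s(1-2\mathfrak s\delta/b)$, that is, $b\le4\mathfrak s\delta$. ∎

**Proof of Lemma 3.** Let $\nu_h(g)=w(g)c_h(g)$. We show by backward induction that
$$\nu_h(\mathcal G)\ge1-4(H+1-h)\,\mathfrak s\delta. \tag{1}$$
This is clear for $h=H+1$. If it holds at $h+1$, then $\nu_{h+1}(\mathcal G)\ge1/2\ge\delta$. Hence $u_h(z)$ exists in $[0,1]$, and
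$$\nu_{h+1}\big(g(z)\ge u_h(z)\big)\ge\delta>\nu_{h+1}\big(g(z)>u_h(z)\big). \tag{2}$$
Lemma 2 gives $\nu_{h+1}(e_h>\alpha)\le4\mathfrak s\delta$. Since $c_h=c_{h+1}$ wherever $e_h\le\alpha$, (1) follows at $h$.

Next, let $(\sigma,z)$ attain the maximum in $U(s_h)=\phi_{s_h,a_h}(u_h)$. Every $g$ with $g(z)\ge u_h(z)$ has $f_g(s_h,a_h)\ge\sigma(g(z))\ge U(s_h)$, so its clipped factor in $\omega_h$ equals 1. By (2), $Z_h\ge\delta$, and therefore $0\le\omega_h\le1/\delta$.

*Claim 1.* Suppose $\omega_h(g)>0$. Then $f_g(s_h,a_h)>U(s_h)-\alpha$. If $h<H$, then $c_{h+1}(g)>0$ also gives $g\le u_{h+1}+2\alpha$ on $\mathcal Z$. The links are nondecreasing and 1-Lipschitz, so $V_g\le U+2\alpha$ on all of $\mathcal S_{h+1}$. For $h=H$ both values vanish. Therefore, on every trajectory,
$$\omega_h(g)\,\xi_h\ \ge\ \omega_h(g)\big(r_h+V_g(s_{h+1})-f_g(s_h,a_h)\big).$$
The weight $\omega_h(g^\star)$ is determined by the history up to $a_h$. Assumption 2 thus gives $\mathbb E[\omega_h(g^\star)\xi_h]\ge0$ for each $h$.

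*Claim 2.* Each $\omega_h$ has mean one under $w$, and $\sum_h\xi_h=\sum_hr_h-U(s_1)+3H\alpha$.

*Claim 3.* As in Claim 1, $c_1(g)>0$ implies $V_g(s_1)\le U(s_1)+2\alpha$. By (1), $w(c_1=0)\le4H\mathfrak s\delta$.

*Claim 4.* We have $|\xi_h|\le3$, so $|p|\le1+3H/\delta\le4H/\delta$. Also $\langle w,\omega_h^2\rangle\le1/\delta$. By Cauchy–Schwarz,
$$\langle w,p^2\rangle\le2+18H\sum_h\langle w,\omega_h^2\rangle\le20H^2/\delta. \qquad ∎$$

**Proof of Theorem 4.** Let $D=160H^3\mathfrak s\ln N$, $\iota=2+\ln K$ and $\kappa=\sqrt{D/(K\iota)}$. If $\kappa\ge1$, the claimed bound exceeds $K$ and any learner satisfies it. So assume $\kappa<1$.

Write $\bar v_k=\langle w_k,V_\cdot(s_1^k)\rangle$. Claims 1 and 2 of Lemma 3 give
$$\mathrm{Reg}_K(g^\star)\le\mathbb E\sum_k\big(p_k(g^\star)-\langle w_k,p_k\rangle\big)+\mathbb E\sum_k\big(\bar v_k-U_k(s_1^k)\big)+3H\alpha K. \tag{3}$$

*The first sum.* By Claim 4, $\lambda|p_k|\le\kappa/(5Hq_k)\le1$ and $\lambda\langle w_k,p_k^2\rangle\le\kappa/q_k$. Since $e^x\le1+x+x^2$ for $x\le1$,
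$$\lambda\sum_kp_k(g^\star)-\ln N\le\sum_k\ln\langle w_k,e^{\lambda p_k}\rangle\le\lambda\sum_k\Big(\langle w_k,p_k\rangle+\frac{\kappa}{q_k}\Big).$$
So the first sum is at most $D/\kappa+\sum_k\kappa/q_k$.

*The second sum.* The functions with $V_g(s_1^k)\ge y_k(q_k)$ have mass at least $q_k$. The exceptional set in Claim 3 has mass at most $q_k/2$. Hence $U_k(s_1^k)\ge y_k(q_k)-2\alpha$.

Let $M_k=y_k(q_k)-\kappa/q_k$. This maximum is attained because $y_k$ is a nonincreasing, left-continuous step function. Taking $q=1$ shows $M_k\ge-\kappa$. Therefore
$$\bar v_k=\int_0^1y_k(q)\,dq\le\kappa+\int_\kappa^1\Big(M_k+\frac\kappa q\Big)dq\le M_k+\kappa\Big(2+\ln\frac1\kappa\Big)\le M_k+\kappa\iota ,$$
where the last step uses $\kappa\ge1/K$. It follows that
$$\bar v_k-U_k(s_1^k)+\kappa/q_k\le\kappa\iota+2\alpha .$$

Substituting both bounds into (3),
$$\mathrm{Reg}_K(g^\star)\le D/\kappa+K\kappa\iota+5H\alpha K=2\sqrt{DK\iota}+5H\alpha K .$$
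Finally, $2\sqrt{160}<26$. ∎

**Proof of Corollary 5.** If $\Delta>1/2$, then $V^\star\le1+\Delta\le5H\Delta$ and there is nothing to prove. Otherwise, define on layer $h$
$$f_g^\zeta:=\big(f_g-\zeta(H-h+1)\big)_+ .$$
The Bellman equation for $Q^\star$ gives $f_g(s_h,a_h)\le\mathbb E[r_h+V_g(s_{h+1})\mid x_h,a_h]+2\Delta$. Since rewards are nonnegative, $f_g^\zeta$ is sound whenever $\zeta\ge2\Delta$.

Apply Theorem 4 with the ordinary interface to the class of all $f_g^\zeta$, where $g\in\mathcal G$ and $\zeta\in\{2^{-j}:0\le j\le\lceil\log_2K\rceil\}$. There are $J=\lceil\log_2K\rceil+1$ values of $\zeta$. By Lemma 1, a star contains at most $\mathfrak s(\alpha)$ functions for each value. So this class has one-sided star number at most $J\mathfrak s(\alpha)$ and size at most $JN$.

Some $\zeta$ in the grid satisfies $2\Delta\le\zeta\le\max\{4\Delta,1/K\}$. The initial value of the corresponding sound function is at least $V^\star-5H\Delta-H/K$. This proves the first bound.

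The max-plus class is an interface for $[0,1]^d$ with $\mathcal Z=\{1,\dots,d\}$, where $b_0$ is a constant link. Restricting $\theta$ to a grid of spacing $1/K$ adds at most $1/K$ to $\Delta$. Then $\ln N=d\ln(K+1)$ and $\mathfrak s(0)\le d$. Take $\alpha=1/(5K)$. ∎

**Proof of Proposition 6.** Take a star of size $n=\mathfrak s(\alpha)$. We may assume $n\ge2$. Let $y_i=\max_{j\ne i}g_j(z_i)$, so that $y_i<1-\alpha$. Round each $y_i$ up to a multiple of $\alpha/2$. At most $2/\alpha$ values occur, so one value $c$ is shared by $m\ge\alpha n/2$ indices. Relabel these as $1,\dots,m$.

For $i,j\le m$, the function $\max(g_j,c)$ equals $c$ at $z_i$ if $i\ne j$, and exceeds $c+\alpha/2$ there if $i=j$. For $i<m$, the functions $\max(g_i,c)$ and $\max(g_m,c)$ therefore agree on $z_1,\dots,z_{i-1}$ and differ by more than $\alpha/2$ at $z_i$. Hence $m-1\le\dim_E(\mathcal G^\vee,\alpha/2)$. ∎

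## B Proofs of the Lower Bounds

We use a standard bandit bound (Auer et al., 2002). Consider $n\ge2$ Bernoulli arms of mean $1/2$, except for one uniformly random arm of mean $1/2+\eta$, where $\eta\le1/4$. Over $T$ rounds,
$$T\le\frac{n}{20\eta^2}\quad\Longrightarrow\quad\text{expected regret}\ \ge\ \frac{\eta T}4. \tag{4}$$
To check the constants, let $T_i$ count the pulls of arm $i$. Let $\mathbb E_i$ refer to the instance whose good arm is $i$, and $\mathbb E_0$ to the instance with no good arm. One pull of arm $i$ contributes KL divergence $-\frac12\ln(1-4\eta^2)\le\frac52\eta^2$. By Pinsker's inequality,
$$\mathbb E_iT_i\le\mathbb E_0T_i+T\sqrt{\tfrac54\eta^2\,\mathbb E_0T_i}.$$
The average over $i$ is at most $T/2+T/4$, which gives (4).

**Proof of Theorem 7.** *Case 1.* Take a star of size $n=\mathfrak s(\alpha)$, and let $y_i=\max_{j\ne i}g_j(z_i)$. Give action $i$ the read-out
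$$\phi_i(g)=\tfrac12+\min\big\{\alpha,\ (g(z_i)-y_i)_+\big\}.$$
Then $\phi_i(g_j)=\frac12+\alpha\,\mathbb I[i=j]$. All the instances in (4) with $\eta=\alpha$ are therefore realizable.

For two actions, place the arms at the leaves of a binary tree of depth $\lceil\log_2n\rceil$, repeating an arm at any spare leaves. Reward is paid only at the last step. Give each state-action pair the maximum of the $\phi_i$ below it. This is a read-out, it realizes $Q^\star$, and each episode is one pull.

*Case 2.* Use the nodes of an $\alpha$-shattered tree of depth $K$ as states. At a node $(z,y)$, one action has the constant read-out $1/2$. The other has the read-out
$$\tfrac12+\max\big\{-\tfrac\alpha2,\ \min\{\tfrac\alpha2,\ g(z)-y\}\big\}.$$
Draw a uniformly random path, and let $g$ be its witness. Let rewards be Bernoulli with mean $f_g$, and present the nodes of the path in order.

Everything observed before the $k$-th action depends on the path only through its first $k-1$ turns. The $k$-th turn is thus a fresh fair coin, and it decides which action is better by $\alpha/2$. The expected regret is $\alpha/4$ per episode. ∎

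**Comment.** The proof of Proposition 6 supplies $m\ge\alpha\,\mathfrak s(\alpha)/2$ inputs on which each of $m$ functions $\max(g_j,c)$ equals $c$, except at its own input. Offer these inputs as actions with deterministic rewards. For $K\le m/2$, a uniformly random good action is missed with probability at least $1/2$, so the regret is at least $\alpha K/4$. This construction uses only clipping at the level $c$.

**Proof of Proposition 8.** Index functions by strings $b\in\{1,\dots,n\}^J$. For each symbol $i$, fix an order of the symbols in which $i$ is largest, and let $\succeq_i$ be the induced lexicographic order. Inputs are pairs $(v,i)$, where $v$ is a string of length $j-1$ for some $j\le J$. Define
$$g_b(v,i)=\mathbb I\big[b_{1:j}\succeq_i(v,i)\big].$$

For fixed $i$, the sets $\{b:g_b(v,i)=1\}$ are upper sets of one total order, so they are nested. A star therefore contains at most one input for each $i$, and $\mathfrak s(0)\le n$. Moreover, $g_b(b_{1:j-1},i)=\mathbb I[b_j=i]$, so the $n^J$ functions are distinct.

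Let $T=\lfloor K/J\rfloor\ge n$ and $\eta=\sqrt{n/(20T)}\le1/4$. Use states $v$, actions $i$, read-outs $\frac12+\eta\,g(v,i)$, and Bernoulli rewards. Draw $b$ uniformly, and present the state $b_{1:j-1}$ throughout the $j$-th block of $T$ episodes.

The symbol $b_j$ is independent of all earlier blocks, so (4) applies to each block. Any remaining episodes have nonnegative regret. Since $T\ge K/(2J)$, the total is at least
$$\frac{J\eta T}4\ge\frac14\sqrt{\frac{nJK}{40}}\ge\frac{\sqrt{nJK}}{26}. \qquad ∎$$

## C Proof of Theorem 9

Call $p:\mathcal G\to[-1,1]$ an *$n$-point payoff* if $p(g)=\Lambda(g(z_1),\dots,g(z_n))$, where $\Lambda:[0,1]^n\to[-1,1]$ is 1-Lipschitz in the sup norm. For $\rho\in(0,1]$, let $T(\rho,n)$ be the least integer $T\ge1$ with
$$T\ge32\,\rho^{-2}\,\ell(\rho/4)\,\ln(8enT/\rho).$$

**Lemma 10.** *Let $\mathcal B\subseteq\mathcal G$ be nonempty and let $T=T(\rho,n)$. There is a rule that chooses distributions $w_t$ on $\mathcal B$ from the past payoffs such that, for every sequence of $n$-point payoffs,*
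$$\max_{g\in\mathcal B}\sum_{t\le T}p_t(g)-\sum_{t\le T}\langle w_t,p_t\rangle\le\rho T .$$

**Proof.** We use three results of Rakhlin et al. (2015a,b). Below, the $\varepsilon_t$ are independent random signs, and the $t$-th label of a tree depends on $\varepsilon_{<t}$.

1. The minimax regret is at most $2\sup\mathbb E\max_g\sum_t\varepsilon_tp_t(g)$, where the supremum is over payoff-valued trees of depth $T$.
2. For each $\mathcal Z$-valued tree of depth $m$, there is a set of at most $(2em/\beta)^{\ell(\beta)}$ real-valued trees with the following property. For every $g$ and every path, one of them is within $\beta$ of $g$ at all nodes of that path.
3. For $M$ trees $v$ of depth $T$ with labels in $[-1,1]$, we have $\mathbb E\max_v\sum_t\varepsilon_tv_t\le\sqrt{2T\ln M}$.

The minimax theorem behind the first result applies, and the value is attained, because $\mathcal B$ is finite and the payoffs are bounded.

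Given a payoff-valued tree, list the $n$ inputs of each payoff consecutively. This yields a $\mathcal Z$-valued tree of depth $nT$ whose labels depend only on every $n$-th sign. Cover it at scale $\beta=\rho/4$, and fix the other signs to $+1$. Clip the covering trees to $[0,1]$ and apply the maps $\Lambda$ block by block.

The result is a set of at most $(8enT/\rho)^{\ell(\rho/4)}$ trees of depth $T$ that cover the payoffs within $\rho/4$. The minimax regret is therefore at most
$$\rho T/2+2\sqrt{2T\,\ell(\rho/4)\ln(8enT/\rho)}\le\rho T. \qquad ∎$$

**Lemma 11** (Short read-outs). *Let $\gamma\in(0,1]$ and*
$$m(\gamma):=1+\lceil1/\gamma\rceil\;T\Big(\frac{\gamma}{8\mathfrak s(\gamma)},1\Big).$$
*For every read-out $\phi$ there is a read-out $\phi'$ with at most $m(\gamma)$ terms such that $\phi-3\gamma\le\phi'\le\phi$ on $\mathcal G$.*

**Proof.** Write $\phi=\max_j\tau_j$, where $\tau_j(g)=\sigma_j(g(z_j))$. Fix a multiple $y\in[0,1)$ of $\gamma$ for which $\mathcal B_y:=\{g:\phi(g)>y+2\gamma\}$ is nonempty.

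For any distribution $w$ on $\mathcal B_y$, apply Lemma 2 with thresholds $y+\gamma$ and margin $\gamma$. The event in its conclusion has mass one, so some term satisfies $w(\tau_j>y+\gamma)\ge1/(4\mathfrak s(\gamma))$.

Run the rule of Lemma 10 on $\mathcal B_y$ with $\rho=\gamma/(8\mathfrak s(\gamma))$. Answer each $w_t$ with such a term $j_t$ and the one-point payoff
$$p_t=-\min\{\gamma,\ (\tau_{j_t}-y)_+\}.$$
Then $\langle w_t,p_t\rangle\le-2\rho$ in every round. So every $g\in\mathcal B_y$ has negative total payoff, which means that $\tau_{j_t}(g)>y$ for some $t$.

Let $\phi'$ be the maximum of the constant 0 and all the terms selected for all $y$. Clearly $0\le\phi'\le\phi$. If $\phi(g)>3\gamma$, choose the multiple $y$ with $\phi(g)-3\gamma\le y<\phi(g)-2\gamma$. Then $g\in\mathcal B_y$, so $\phi'(g)>y\ge\phi(g)-3\gamma$. ∎

**Proof of Theorem 9.** The lower bound follows from Theorem 7, because $\alpha K/4>\alpha K/5$.

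For the upper bound, run the episodes of Section 4.3 with
$$\alpha=\frac{\epsilon}{20H},\qquad\delta=\frac{\epsilon}{16H\mathfrak s(\alpha)} .$$
Inequality (3) holds for any rule that chooses $w_k$ from the past. Claim 3 of Lemma 3 gives $\bar v_k-U_k(s_1^k)\le2\alpha+\epsilon/4$. Hence
$$\mathrm{Reg}_K(g^\star)\le\mathbb E\sum_k\big(p_k(g^\star)-\langle w_k,p_k\rangle\big)+\epsilon K/2. \tag{5}$$

After an episode, the numbers $Z_h$, $U(s_h)$ and $\xi_h$ are known constants. The score is then a function of the $2H+1$ quantities $V_g(s_1)$, $f_g(s_h,a_h)$ and $e_h(g)$, each of which is a read-out.

Each $\omega_h$ is $1/Z_h\le1/\delta$ times a product of at most $H$ factors. These factors lie in $[0,1]$ and are $(1/\alpha)$-Lipschitz. So the score, viewed as a function on $[0,1]^{2H+1}$, has absolute value and sup-norm Lipschitz constant at most
$$1+\frac{3H^2}{\alpha\delta}\le\frac{4H^2}{\alpha\delta}=L .$$

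Let $\gamma=\epsilon/(24L)$, and replace each of these read-outs by its short version from Lemma 11. The resulting score $p_k'$ satisfies $|p_k'-p_k|\le3L\gamma=\epsilon/8$ on $\mathcal G$. Moreover, $p_k'/L$ is an $n$-point payoff with $n=(2H+1)\,m(\gamma)$.

Choose $w_k$ by applying Lemma 10 to these payoffs with $\rho=\epsilon/(4L)$, and take
$$K=T\Big(\frac{\epsilon}{4L},\ (2H+1)\,m\Big(\frac{\epsilon}{24L}\Big)\Big).$$
The sum in (5) is then at most $L\rho K+2\cdot\epsilon K/8=\epsilon K/2$. Thus $\mathrm{Reg}_K(g^\star)\le\epsilon K$, and this $K$ has the stated order.

Under (a) this $K$ is polynomial, so (a) implies (d). The implications (d) ⇒ (c) ⇒ (b) are immediate. The lower bound gives (b) ⇒ (a), since $\mathfrak s$ and $\ell$ are nonincreasing in the scale. ∎
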